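# Re-centering accelerates: Dual APPA with a fixed number of SDCA passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual APPA minimizes a sum of $n$ convex functions by running a dual solver on a regularized problem and repeatedly moving the center of the regularizer to the current point. Its analysis requires accurate inner solves, and gives no acceleration when the solver is plain SDCA. Its experiments instead re-center after every pass over the data.

We ask what such short stages achieve, and show that they accelerate the method. With ten passes per stage it converges for every regularization weight. With the right weight its last iterate gains a constant factor in accuracy every $O(n\sqrt\kappa)$ steps, which is optimal. Longer stages are provably slower in the worst case, and stages of one pass can diverge. For least squares with rows of equal norm, the stages can shrink in proportion to the largest leverage score, and the method becomes faster still.

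## 1 Introduction

We consider the empirical risk minimization (ERM) problem

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\sum_{i=1}^n\psi_i(x),$$

with convex losses $\psi_i$. For linear predictors, $\psi_i(x)=\phi_i(a_i^{\mathsf T}x)$.

Frostig, Ge, Kakade and Sidford (2015) solve this problem by *Dual APPA*. Each stage approximately minimizes $F(x)+\frac\lambda2\|x-s\|^2$ through its dual. The center $s$ then moves to the resulting point, and the dual variables are kept.

Their theorem requires each stage to reduce the dual error by a factor polynomial in $n$ and the condition numbers. Suppose that the losses are $L$-smooth, that $F$ is $\mu$-strongly convex, and that the inner solver is stochastic dual coordinate ascent (SDCA; Shalev-Shwartz and Zhang, 2013). A stage then costs $\widetilde O(n\lceil L/\lambda\rceil)$ steps, and the error halves every $O(\lceil\lambda/\mu\rceil)$ stages. No choice of $\lambda$ brings the product below $n\kappa$, where $\kappa=\lceil L/\mu\rceil$. To reach $\widetilde O(n\sqrt\kappa)$, they add momentum to the outer loop or use an accelerated inner solver.

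Their experiments do neither. They run plain SDCA for a single pass per stage, and report fast convergence and stability over a very wide range of $\lambda$. This raises a question: *what is the rate of Dual APPA when each stage is cut off after a fixed number of passes?* One might expect the cutoff to lose something against the bound $n\kappa$. We show that it gains a square root.

**Theorem 1.1 (Short stages accelerate).** *Let each $\psi_i$ be convex and $L$-smooth, and let $F$ be $\mu$-strongly convex. Run Dual APPA (Algorithm 1) with any $\lambda>0$ and with $k\ge10$ passes of SDCA per stage. The center $s_t$ after $t$ stages satisfies*

$$\mathbb E F(s_t)-F^{\rm opt}\le C\Big(\frac{n^2L^2}{\lambda^2}+\frac{nL}{\mu}\Big)e^{-ct/\tau}\,\epsilon_0,\qquad \tau=1+\frac\lambda\mu+\frac{L}{k\lambda},\tag{1}$$

*where $\epsilon_0=F(s_0)-F^{\rm opt}$ and $C,c>0$ are absolute constants. In particular, $k=10$ and $\lambda=\sqrt{\mu L}$ give expected error $\epsilon$ in $O\big(n\sqrt\kappa\,\log(2n\kappa\epsilon_0/\epsilon)\big)$ steps.*

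Thus the outer condition number $\lambda/\mu$ and the inner one $L/\lambda$ add, whereas the earlier analysis multiplies them.

The mechanism is visible in an implementation remark of Frostig et al.: because the dual variables are kept, the next stage starts from the primal point $2s_t-s_{t-1}$. An exact solver forgets this starting point. A short stage retains most of the extrapolation in the poorly conditioned directions, where it acts as momentum.

### 1.1 Formal setup

The losses are closed, proper and convex. We always assume that there is an *optimal pair* $(x_*,y_*)$, meaning that $y_*^i\in\partial\psi_i(x_*)$ for all $i$ and $\sum_i y_*^i=0$. Smoothness and strong convexity are assumed only where stated. Our $L$ is the quantity $LR^2$ of Frostig et al.

**Notation.** Norms are Euclidean. Superscripts index blocks and subscripts index time. The letters $C,c$ denote positive absolute constants that may change from line to line.

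**Regularization and duality.** For $y=(y^1,\dots,y^n)\in(\mathbb R^d)^n$ let

$$u(y)=\sum_i y^i,\qquad G(y)=\sum_i\psi_i^*(y^i),\qquad g_s(y)=G(y)+\frac1{2\lambda}\|u(y)\|^2-\langle s,u(y)\rangle .$$

The function $g_s$ is the negative dual of the problem regularized at $s$. The primal point of $y$ is $x=s-u(y)/\lambda$.

An SDCA *step* minimizes $g_s$ exactly over one block, drawn uniformly and independently of the past. A *pass* is $n$ steps. For linear predictors each $y^i$ is a multiple of $a_i$, and a step takes $O(d)$ time in the model of Frostig et al.

### 1.2 Running times and related work

| Algorithm | Steps per constant factor of accuracy | Strong convexity required of |
|---|---|---|
| Dual APPA with SDCA, earlier analysis | $\widetilde O(n\kappa)$ | $F$ |
| Accelerated APPA, Catalyst | $\widetilde O(n\sqrt\kappa)$ | $F$ |
| Varag, RECAPP | $O(n\sqrt\kappa)$ | $F$ |
| SPDC, Point-SAGA | $O(n\sqrt\kappa)$ | a regularizer, or every term |
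| **Dual APPA with SDCA, this work** | $O(n\sqrt\kappa)$ | $F$ |

**Accelerated methods.** Catalyst (Lin et al., 2015), Varag (Lan et al., 2019) and RECAPP (Carmon et al., 2022) use explicit Nesterov-type sequences. For general losses in high dimension, the rate $n\sqrt\kappa$ cannot be improved with gradient and proximal access (Woodworth and Srebro, 2016). The content of Theorem 1.1 is therefore that re-centering alone attains it.

**Primal-dual methods.** The closest algorithms are SPDC (Zhang and Xiao, 2015) and Point-SAGA (Defazio, 2016; Condat and Richtárik, 2024). Point-SAGA can be read as SDCA whose center moves a fraction $1/n$ of the way to the current point after every step. As for Douglas–Rachford splitting (Giselsson and Boyd, 2017), the square root in these methods comes from balancing primal and dual step sizes.

Wang and Xiao (2017) extend SPDC to strong convexity that comes from the data. They need every scalar loss $\phi_i$ to be strongly convex, and their bound for ill-conditioned least squares is unaccelerated. We know of no earlier accelerated last-iterate bound in this family that assumes strong convexity of the sum only.

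**Multi-block ADMM.** Dual APPA with one pass per stage is the "primal randomized ADMM" of Sun et al. (2020), applied to the dual. They observed numerically that this method can diverge. The cyclic version is known to diverge (Chen et al., 2016). Gao et al. (2016) prove convergence of a randomized version whose multiplier step is scaled by the fraction of blocks updated. In Dual APPA the multiplier takes a full step, and controlling that step is the first difficulty in the analysis.

### 1.3 Main results and paper organization

- Section 2 proves Theorem 1.1.
- Section 3 shows that both nonconstant terms of $\tau$ are necessary. With the best $\lambda$, the worst-case cost is $\Theta(\sqrt{k\kappa})$ passes per constant factor, so more accurate inner solves slow the method down. It also shows that one pass per stage can diverge.
- Section 4 treats least squares with rows of equal norm and leverage scores at most $\ell$. There $k\ge10\ell$ suffices, and the cost falls to $O(n+n\sqrt{\ell\kappa})$ steps per constant factor.
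- Section 5 removes strong convexity. The method converges for arbitrary convex losses, and a decreasing $\lambda$ gives the rate $O(1/T^2)$ for smooth ones.

We do not determine the shortest stage that is safe for all problems. For large $n$ our bounds place it between $\ln3\approx1.1$ and $10$ passes.

## 2 Dual APPA with short stages

### 2.1 Algorithm

> **Algorithm 1** (Dual APPA with SDCA)
>
> **Input:** $s_0$, $\lambda>0$, an integer stage length $m=kn$, and $y_0\in\operatorname{dom}G$. For smooth losses, $y_0^i=\nabla\psi_i(s_0)$.
>
> For $t=1,2,\dots$:
>
> 1. Set $y\leftarrow y_{t-1}$ and $x\leftarrow s_{t-1}-u(y)/\lambda$.
> 2. Repeat $m$ times: draw $i$, compute $p^i=\arg\min_p\{\psi_i(p)+\frac\lambda2\|p-x-y^i/\lambda\|^2\}$, then set $y^i\leftarrow y^i+\lambda(x-p^i)$ and $x\leftarrow p^i$.
> 3. Set $s_t\leftarrow x$ and $y_t\leftarrow y$.

### 2.2 Analysis

We first normalize the problem. Fix an optimal pair, replace $\psi_i(x)$ by $\psi_i(x_*+x)-\psi_i(x_*)-\langle y_*^i,x\rangle$, and replace $(s,y)$ by $(s-x_*,y-y_*)$. Then divide the losses and dual variables by $\lambda$, which also divides $L,\mu,\epsilon_0$ by $\lambda$. Both operations map runs of the algorithm to runs. We may therefore assume

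$$\lambda=1,\qquad \psi_i\ge0=\psi_i(0),\qquad G\ge0=G(0).$$

For $L$-smooth losses we then have the standard bounds

$$\psi_i(x)\le\tfrac L2\|x\|^2,\qquad\|\nabla\psi_i(x)\|^2\le2L\psi_i(x),\qquad\|y\|^2\le2L\,G(y).\tag{2}$$

The proof has two parts.

- Lemmas 2.1–2.3 construct a potential that decreases in expectation at every stage. They use only convexity.
- Lemmas 2.4 and 2.5 show that, over $O(\tau)$ stages, the decrease is a constant fraction of the potential.

Fix a center $s$ and write $g=g_s$. For a dual point $y$ with primal point $x=s-u(y)$, define $p^i$ as in Algorithm 1 for *every* $i$, and let $\delta^i=x-p^i$. We write $p(y)$ and $\delta(y)$ for these block vectors, and set $\Psi(p)=\sum_i\psi_i(p^i)$.

The first lemma is an exact form of the usual estimate for randomized coordinate descent (see Lu and Xiao, 2015).

**Lemma 2.1 (One step).** *Let $y,z\in\operatorname{dom}G$, and let $y_+$ be obtained from $y$ by one step. Then $\mathbb E[y_+-y]=\delta/n$ and $\|y_+-y\|^2\le2(g(y)-g(y_+))$. Moreover, $V_z(y)=\frac12\|y-z\|^2+g(y)$ satisfies*

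$$n\,\mathbb E[V_z(y_+)-V_z(y)]=g(z)-g(y)-\tfrac12\|u(y)-u(z)\|^2-\big[\Psi(p)+G(z)-\langle p,z\rangle\big],\tag{3}$$

*and the last bracket is nonnegative.*

*Proof.* A step at $i$ adds $\delta^i$ to $y^i$ and minimizes a 1-strongly convex function of that block. This gives the first two claims.

We have $g(y)=G(y)+\frac12\|x\|^2-\frac12\|s\|^2$, and the step replaces $x$ by $x-\delta^i$. Hence it changes $V_z$ by

$$\psi_i^*(y_+^i)-\psi_i^*(y^i)+\langle y_+^i-z^i,\,x-p^i\rangle-\langle x,\delta^i\rangle.$$

Since $y_+^i\in\partial\psi_i(p^i)$, we have $\psi_i^*(y_+^i)=\langle y_+^i,p^i\rangle-\psi_i(p^i)$. The change therefore equals

$$-\psi_i^*(y^i)+\langle y^i-z^i,x\rangle-\psi_i(p^i)+\langle p^i,z^i\rangle.$$

Sum over $i$, and use

$$g(z)-g(y)=G(z)-G(y)+\langle u(y)-u(z),x\rangle+\tfrac12\|u(y)-u(z)\|^2.$$

This gives (3). The bracket is nonnegative by the Fenchel–Young inequality. ∎

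Let $Y_0,\dots,Y_m$ be the dual iterates of one stage, with $Y_0$ fixed. Define

$$U_j=\big(\mathbb E\|u(Y_j)\|^2\big)^{1/2},\qquad e_j=\mathbb E[g(Y_j)-g(Y_m)],\qquad H=\frac1n\sum_{j=0}^{m-1}\Big(e_j+\tfrac12U_j^2\Big).$$

By Lemma 2.1, the $e_j$ are nonnegative and nonincreasing, and

$$\mathbb E\|\delta(Y_j)\|^2\le2n(e_j-e_{j+1}).\tag{4}$$

The potential will gain $H$ during a stage and lose a multiple of $U_m^2$ at the re-centering. So we must bound a last iterate by an average. Last-iterate analyses often use an earlier iterate as the comparison point (Shamir and Zhang, 2013). We use an independent copy of the final one.

**Lemma 2.2 (End of a stage).** *If $m\ge2$, then $H\ge\frac{k-1}8U_m^2$.*

*Proof.* Let $h=\lceil m/2\rceil$ and $\beta=(m-h)/n$. Let $Z$ be the result of $m-h$ steps from $Y_h$ with fresh indices. Given $Y_h$, the points $Z$ and $Y_m$ are independent and identically distributed.

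Condition on $(Y_h,Z)$, sum (3) with $z=Z$ over $h\le j<m$, and take expectations. Since $\mathbb E[g(Z)-g(Y_j)]=-e_j\le0$,

$$\frac1{2n}\sum_{j=h}^{m-1}\mathbb E\|u(Y_j)-u(Z)\|^2\le e_h+\tfrac12\mathbb E\|Y_h-Z\|^2-\tfrac12\mathbb E\|Y_m-Z\|^2.$$

Let $\bar Y=\mathbb E[Y_m\mid Y_h]$ and $v=\mathbb E\|Y_m-\bar Y\|^2$. Then

$$\mathbb E\|Y_h-Z\|^2=\mathbb E\|Y_h-\bar Y\|^2+v,\qquad\mathbb E\|Y_m-Z\|^2=2v.$$

Also $\bar Y-Y_h=\frac1n\sum_{j=h}^{m-1}\mathbb E[\delta(Y_j)\mid Y_h]$. By Cauchy–Schwarz and (4), $\mathbb E\|Y_h-\bar Y\|^2\le2\beta e_h$. The triangle inequality in $L^2$ now gives

$$\frac1{2n}\sum_{j=h}^{m-1}(U_j-U_m)^2\le(1+\beta)e_h.\tag{5}$$

The terms $e_j$ with $j<h$ contribute at least $(k-\beta)e_h$ to $H$. With $\theta=(k-\beta)/(1+\beta)$, it follows that

$$H\ge\frac1{2n}\sum_{j=h}^{m-1}\big[U_j^2+\theta(U_j-U_m)^2\big]\ge\frac\beta2\cdot\frac{\theta}{1+\theta}\,U_m^2=\frac{\beta(k-\beta)}{2(k+1)}U_m^2.$$

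Finally, $\beta(k-\beta)\ge(k^2-n^{-2})/4\ge(k^2-1)/4$. ∎

Now let $k\ge10$ and $\alpha=\frac1k+\frac1{160}\le\frac{17}{160}$. Define the potential

$$\Phi(s,y)=\frac1{2k}\|y\|^2+\alpha\,g_s(y)+\frac12\|s\|^2 .$$

Its last two terms sum to $\alpha G(y)+\frac\alpha2\|s-u(y)\|^2+\frac{1-\alpha}2\|s\|^2$. Hence

$$\|s\|^2\le3\Phi,\qquad\|y\|^2\le2k\Phi,\qquad\Phi\le\frac{\|y\|^2}{2k}+G(y)+\|u(y)\|^2+\|s\|^2.\tag{6}$$

Write $\Phi_t=\Phi(s_t,y_t)$ and $u_t=u(y_t)$, so that $s_t=s_{t-1}-u_t$. Let $\bar u_t,\bar p_t,\bar\delta_t$ be the averages of $u(Y_j),p(Y_j),\delta(Y_j)$ over $0\le j<m$ in stage $t$. Let $\gamma_t\ge0$ be the decrease of $g_{s_{t-1}}$ during that stage, and set

$$\Delta_t=\gamma_t+\|u_t\|^2+\|\bar u_t\|^2+G(y_t)+\Psi(\bar p_t).$$

**Lemma 2.3 (Descent).** *Conditionally on the first $t-1$ stages, $\mathbb E[\Phi_t+\Delta_t/320]\le\Phi_{t-1}$.*

*Proof.* Let $s=s_{t-1}$ and $s'=s-u(Y_m)$. Then

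$$g_{s'}(Y_m)=g_s(Y_m)+\|u(Y_m)\|^2,\qquad\tfrac12\|s'\|^2-\tfrac12\|s\|^2=g_s(Y_m)-G(Y_m).$$

We have $\Phi=\frac1kV_0+\frac1{160}g_s+\frac12\|s\|^2$. Summing (3) with $z=0$ over the stage therefore gives

$$\Phi_{t-1}-\mathbb E\Phi_t=\frac Hk-\alpha U_m^2+\frac{e_0}{160}+\mathbb EG(Y_m)+\frac1m\sum_{j<m}\mathbb E\Psi(p(Y_j)).$$

By Lemma 2.2, $H/k\ge\frac{18}{160}U_m^2$. By definition, $H/k\ge\frac1{2m}\sum_{j<m}U_j^2$. Consequently

$$\frac Hk-\alpha U_m^2\ge\frac H{18k}\ge\frac1{320}\Big(U_m^2+\frac1m\sum_{j<m}U_j^2\Big).\tag{7}$$

Jensen's inequality for $\|\cdot\|^2$ and $\Psi$ completes the proof. ∎

**Lemma 2.4 (Stage averages).** *On every sample path, for all $t\ge1$ and all $z$,*

$$\langle s_{t-1}-\bar u_t,\,u(z)\rangle\le\Delta_t+G(z)+\langle\bar\delta_t,z\rangle.\tag{8}$$

*Moreover, $S_t=\sum_{r=1}^t\bar\delta_r$ satisfies*

$$\mathbb E\|S_t\|^2\le C\Phi_0/k.\tag{9}$$

*Proof.* We have $\bar p_t^i=s_{t-1}-\bar u_t-\bar\delta_t^i$. So (8) follows from $\langle\bar p_t,z\rangle\le\Psi(\bar p_t)+G(z)$.

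Next, let

$$N_t=y_t-y_{t-1}-k\bar\delta_t=\sum_{j<m}\big(Y_{j+1}-Y_j-\delta(Y_j)/n\big).$$

By Lemma 2.1 the summands are martingale differences, and $\mathbb E\|N_t\|^2\le2\mathbb E\gamma_t$. We have $kS_t=y_t-y_0-\sum_{r\le t}N_r$. By (6) and Lemma 2.3, the three terms have second moments at most $2k\Phi_0$, $2k\Phi_0$ and $640\Phi_0$. This gives (9). ∎

For the rest of the section the losses are $L$-smooth and $F$ is $\mu$-strongly convex. By (2) and (6),

$$\mathbb E\Phi_t\le C(1+L/k)\,\mathbb E\Delta_t+2\,\mathbb E\|s_{t-1}\|^2.\tag{10}$$

It remains to bound the centers. Strong convexity of $F$ does not apply directly to $\Psi(\bar p_t)$, which evaluates each loss at a different point. Instead we apply (8) at a point built from the future of the run. This is allowed because (8) holds pathwise.

**Lemma 2.5 (The centers).** *Let $T\ge1/\mu$ be a positive integer and $D=\sum_{t=1}^T\mathbb E\Delta_t$. Then*

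$$\frac1T\sum_{t=1}^T\mathbb E\|s_{t-1}\|^2\le CD+C\Phi_0\Big(\frac1{\mu T}+\sqrt{\frac L{kT}}\Big).$$

*Proof.* Let $\xi$ solve $\nabla F(\xi)=s_T/T$, and let $w^i=\nabla\psi_i(\xi)$. Then $u(w)=s_T/T$. Since $F(\xi)\ge\frac\mu2\|\xi\|^2$,

$$G(w)=\langle s_T/T,\xi\rangle-F(\xi)\le\frac{\|s_T\|^2}{2\mu T^2}.$$

Define

$$z_t=\frac1{2T}\sum_{r=t}^Ty_r+\frac w2,\qquad\Gamma=\frac1{2T}\sum_{r=1}^TG(y_r)+\frac{G(w)}2.$$

The sum $\sum_{r=t}^Tu_r=s_{t-1}-s_T$ telescopes, so $u(z_t)=s_{t-1}/(2T)$. The point $z_t$ is a convex combination of $y_t,\dots,y_T$, $w$ and $0$, so $G(z_t)\le\Gamma$. Using $\mathbb E\|s_T\|^2\le3\Phi_0$ and $D\le320\Phi_0$, we also have

$$T\,\mathbb E\Gamma\le D+\frac{\Phi_0}{\mu T}\le C\Phi_0 .$$

Apply (8) with $z=z_t$, use $\langle s-\bar u,s\rangle\ge\frac12(\|s\|^2-\|\bar u\|^2)$, and sum over $t$. Since $\|\bar u_t\|^2\le\Delta_t$,

$$\frac1{4T}\sum_{t=1}^T\mathbb E\|s_{t-1}\|^2\le2D+T\,\mathbb E\Gamma+\mathbb E\sum_{t=1}^T\langle\bar\delta_t,z_t\rangle .$$

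Exchanging the order of summation gives

$$\sum_{t=1}^T\langle\bar\delta_t,z_t\rangle=\frac1{2T}\sum_{r=1}^T\langle S_r,y_r\rangle+\frac12\langle S_T,w\rangle.$$

The weights on the right sum to one. By Cauchy–Schwarz, (9) and (2), the expectation is at most

$$\sqrt{C\Phi_0/k}\,\sqrt{2L\,\mathbb E\Gamma}\le C\Phi_0\sqrt{L/(kT)}.\qquad∎$$

*Proof of Theorem 1.1.* In the normalized problem, $\tau=1+1/\mu+L/k$. Let $T\ge\tau$. By Lemma 2.3,

$$\mathbb E\Phi_T\le\frac1T\sum_{t=1}^T\mathbb E\Phi_t,\qquad D\le320(\Phi_0-\mathbb E\Phi_T).$$

Together with (10) and Lemma 2.5, this gives an absolute constant $C_1\ge1$ such that

$$\mathbb E\Phi_T\le C_1(\Phi_0-\mathbb E\Phi_T)+C_1\sqrt{\tau/T}\;\Phi_0.$$

Taking $T=\lceil4C_1^2\tau\rceil$ yields $\mathbb E\Phi_T\le\big(1-\frac1{2(C_1+1)}\big)\Phi_0$. This holds from every initial state with $y_0\in\operatorname{dom}G$. The Markov property and Lemma 2.3 then give $\mathbb E\Phi_t\le Ce^{-ct/\tau}\Phi_0$.

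For the initialization $y_0^i=\nabla\psi_i(s_0)$ we have

$$\|y_0\|^2\le2L\epsilon_0,\quad\|u_0\|^2\le2nL\epsilon_0,\quad\|s_0\|^2\le2\epsilon_0/\mu,\quad G(y_0)\le\langle u_0,s_0\rangle.$$

Hence $\Phi_0\le C(nL+1/\mu)\epsilon_0$. Also $F(s_t)\le\frac{nL}2\|s_t\|^2\le\frac32nL\,\Phi_t$. Undoing the normalization gives (1). ∎

## 3 Lower bounds

### 3.1 Results

One least-squares problem shows that long stages are slow and that very short ones are unstable. For $n\ge4$ and $L\ge\mu$, take $d=3$, $s_0=(1,1,1)$, and

$$\psi_1(x)=\tfrac\mu2x(1)^2,\qquad\psi_2(x)=\tfrac L2x(2)^2,\qquad\psi_3(x)=\psi_4(x)=\tfrac L2x(3)^2,$$

where $x(j)$ is the $j$th coordinate. All other losses are zero. Let $\varrho=\limsup_t(\mathbb EF(s_t))^{1/t}$. Let $q=(1-1/n)^m$ be the probability that a stage misses a given index.

**Theorem 3.1 (The rate is tight).** *For every $k\ge10$ and $\lambda>0$,*

$$\varrho\ge1-\min\{4\mu/\lambda,\;2k\lambda/L\}.$$

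The minimum is at most $\sqrt{8k\mu/L}$. So for $10\le k\le L/(32\mu)$, every $\lambda$ needs asymptotically $\Omega(\sqrt{k\kappa})$ passes per constant factor. Theorem 1.1 matches this with $\lambda=\sqrt{\mu L/k}$.

**Theorem 3.2 (One pass can diverge).** *If $q>1/3$ and $\lambda/L<(3q-1)/(2-2q)$, then $\mathbb EF(s_t)$ grows exponentially. This happens, in particular, when $m=n\ge10$ and $\lambda\le L/30$.*

For any fixed $k<\ln3$, the condition $q>1/3$ holds once $n$ is large.

### 3.2 Analysis

A step changes only the coordinate on which its loss depends. We therefore study one coordinate at a time, and treat $s_t$ and $y^i$ as scalars. We again scale to $\lambda=1$.

Consider a coordinate with a single loss of curvature $\sigma$, and let $r=1/(1+\sigma)$. Set $s_{-1}=s_0+u_0$. According to whether the stage draws that loss, and independently of the past,

$$s_{t+1}=\begin{cases}r\,s_t&\text{with probability }1-q,\\2s_t-s_{t-1}&\text{with probability }q.\end{cases}\tag{11}$$

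The two possible values of $(s_1,s_0)$ are $(r,1)$ and $(1-\sigma,1)$. They are linearly independent.

*Proof of Theorem 3.1.* In the first coordinate $\sigma=\mu$. By (11), the conditional mean of $(s_t,s_{t-1})$ evolves by a matrix with characteristic polynomial

$$\pi(\xi)=(\xi-1)(\xi-q)+(1-q)(1-r)\xi.$$

The bound $\varrho\ge1-4\mu$ is trivial unless $\mu<1/4$. In that case $\xi_0=1-2(1-r)\ge1-2\mu>\frac12$, while $q\le e^{-10}$. Hence

$$\pi(\xi_0)=(1-r)\big(2q-(1+q)\xi_0\big)<0<\pi(1),$$

and there is an eigenvalue $\xi>1-2\mu$. A left eigenvector for $\xi$ has nonzero inner product with one of the two values of $(s_1,s_0)$. Conditioning on that value and applying Jensen's inequality gives $\varrho\ge\xi^2\ge1-4\mu$.

In the third coordinate let $r=1/(1+L)$ and $v_t=y_t^3-y_t^4$. For $i\in\{3,4\}$ we have $\delta^i=(1-r)x-ry^i$. So each step multiplies the conditional mean of $y^3-y^4$ by $1-r/n$.

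If the first stage draws index 3 and misses index 4, then $v_1=-2L(1-r)\ne0$. Therefore

$$\limsup_t(\mathbb Ev_t^2)^{1/t}\ge(1-r/n)^{2m}.$$

A stage misses both indices with probability $q'=(1-2/n)^m$, and then $v_t=v_{t-1}$. Otherwise, the last of the two to be drawn has $y_t^i=Ls_t$. Since $y_t^3+y_t^4=s_{t-1}-s_t$, this gives $|v_t|=|(2L+1)s_t-s_{t-1}|$. Thus

$$\mathbb Ev_t^2\le q'\,\mathbb Ev_{t-1}^2+\mathbb E\big((2L+1)s_t-s_{t-1}\big)^2,$$

and so $(1-r/n)^{2m}\le\max\{q',\varrho\}$. Because $(1-r/n)^2>1-2/n$, we conclude that $\varrho\ge(1-r/n)^{2m}\ge1-2k/L$. ∎

*Proof of Theorem 3.2.* We use the second coordinate, where $\sigma=L$. By (11), the second-moment matrix $X$ of $(s_t,s_{t-1})$ evolves by the linear map $\mathcal T$ given by

$$\begin{aligned}X'_{11}&=\big((1-q)r^2+4q\big)X_{11}-4qX_{12}+qX_{22},\\X'_{12}&=\big((1-q)r+2q\big)X_{11}-qX_{12},\\X'_{22}&=X_{11}.\end{aligned}$$

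A number $\xi>0$ is an eigenvalue of $\mathcal T$, with a symmetric eigenmatrix $M$ having $M_{11}=1$, exactly when it is a zero of

$$\chi(\xi)=(1-q)r^2+4q+\frac q\xi-\frac{4q\big((1-q)r+2q\big)}{\xi+q}-\xi .$$

The hypothesis is equivalent to $(1+q)r<3q-1$, so

$$\chi(1)=\frac{(1-q)(1-r)}{1+q}\big(3q-1-(1+q)r\big)>0.$$

Since $\chi(\xi)\to-\infty$ as $\xi\to\infty$, there is a zero $\xi>1$.

At $t=1$ the matrix $X$ is positive definite, so $X\succeq\varepsilon M$ for some $\varepsilon>0$. The map $\mathcal T$ is an average of congruences and so preserves the semidefinite order. Hence $\mathbb Es_t^2\ge\varepsilon\xi^{t-1}$.

For $m=n\ge10$ we have $q\ge0.9^{10}$, which gives $(3q-1)/(2-2q)>1/30$. ∎

## 4 Least squares with shorter stages

### 4.1 Results

The divergence above comes from a direction seen by only one data point. When no point is that influential, a stage can be much shorter than a pass.

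Let $\psi_i(x)=\frac L2(a_i^{\mathsf T}x-b_i)^2$ with $\|a_i\|=1$, and let $F$ be $\mu$-strongly convex. Let $A$ have rows $a_i^{\mathsf T}$, and let $\Pi$ be the orthogonal projection onto its column space. The largest leverage score is $\ell=\max_i\Pi_{ii}\in[d/n,1]$.

**Theorem 4.1 (Low leverage).** *In this setting, (1) holds whenever $k\ge10\ell$ and $\lambda\le L/1000$.*

**Corollary 4.2.** *With $m=\lceil10n\ell\rceil$ and $\lambda=\min\{\sqrt{\mu L/k},\,L/1000\}$, Algorithm 1 reaches expected error $\epsilon$ in*

$$O\Big(\big(n+n\sqrt{\ell\kappa}\big)\log(2n\kappa\epsilon_0/\epsilon)\Big)$$

*steps.*

The corollary follows from $k\le11\ell$ and $k\tau\le k+2\sqrt{k\kappa}+1000$.

In the setting of the theorem, one pass per stage is safe as soon as $\ell\le1/10$. When $\ell=O(d/n)$, the cost per constant factor is $O(n+\sqrt{nd\kappa})$. Up to logarithms, this is the rate that Agarwal et al. (2020) obtain for general matrices by combining leverage score sampling with explicit acceleration. The use of leverage to bound the sampling noise follows their work.

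### 4.2 Analysis

We repeat the argument of Section 2, measuring dual distances only in the column space of $A$.

Normalize as before, so that $\lambda=1$ and $L\ge1000$. Identify $y$ with its vector of coefficients in $\mathbb R^n$, so that $u(y)=A^{\mathsf T}y$ and $G(y)=\|y\|^2/(2L)$. Let $\omega=1+1/L$ and $r=1/(1+L)$. Then

$$\omega\delta=Ax-y/L=-\nabla g(y),\tag{12}$$

and a step at $i$ lowers $g$ by exactly $\frac\omega2(\delta^i)^2$. We also have $g(y)=g(\Pi y)+B(y)$, where $B(y)=G(y-\Pi y)$.

**One step.** Redefine $V_z(y)=\frac\omega2\|\Pi(y-z)\|^2+\ell g(y)$. In a step at $i$, the decrease of $\ell g$ pays for the quadratic term $\frac\omega2\Pi_{ii}(\delta^i)^2$. Using $\Pi\nabla g(y)=\nabla g(\Pi y)$, we get

$$\begin{aligned}n\,\mathbb E[V_z(y_+)-V_z(y)]&\le\langle\nabla g(\Pi y),\Pi z-\Pi y\rangle\\&=g(\Pi z)-g(\Pi y)-\tfrac12\|u(y)-u(z)\|^2-G(\Pi(y-z)).\end{aligned}\tag{13}$$

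**The orthogonal part.** By (12),

$$n\,\mathbb E[B(y_+)-B(y)]=-2rB(y)+\frac1{2L}\sum_i(1-\Pi_{ii})(\delta^i)^2.$$

Within a stage, let $B_j=\mathbb EB(Y_j)$ and $\nu=\frac{2r}n\sum_{j<m}B_j$. Since $r\omega=1/L$,

$$0\le B_{j+1}-B_j+\tfrac{2r}nB_j\le r(e_j-e_{j+1}).$$

Summing these inequalities gives

$$B_j-B_m\le\nu,\qquad B_0-B_m\ge\nu-re_0,\qquad B_m\le\frac{\nu}{2rk}+re_0.\tag{14}$$

For the last bound, average $B_m\le B_j+re_0$ over $j<m$. The first bound implies $\mathbb E[g(\Pi Y_j)-g(\Pi Y_m)]\ge e_j-\nu$.

**End of a stage.** Follow the proof of Lemma 2.2 with (13) in place of (3), applying the variance identities to $\Pi Y_m$ and $\Pi Z$. Now $\frac\omega2\mathbb E\|\delta(Y_j)\|^2=n(e_j-e_{j+1})$, so $\frac\omega2\mathbb E\|\Pi(Y_h-\bar Y)\|^2\le\beta e_h$. Inequality (5) becomes

$$\frac1{2n}\sum_{j=h}^{m-1}(U_j-U_m)^2\le(\ell+\beta)e_h+\beta\nu.$$

Take $\theta=(k-\beta)/(\ell+\beta)$, and note that $\theta\beta\le k$ and $\ell\ge1/n$. The last step of that proof gives

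$$H+k\nu\ge\frac{\beta(k-\beta)}{2(k+\ell)}U_m^2\ge\frac{k-\ell}8U_m^2.$$

Thus (7) holds with $H+k\nu$ in place of $H$, and with $\alpha=\frac\ell k+\frac1{160}\le\frac{17}{160}$.

**Descent.** Redefine

$$\Phi(s,y)=\frac\omega{2k}\|\Pi y\|^2+\alpha g_s(y)+\frac12\|s\|^2+3B(y).$$

It satisfies $\|s\|^2\le3\Phi$ and $\|\Pi y\|^2\le2k\Phi$. Sum (13) with $z=0$, and use (14) together with $\frac12\|s'\|^2-\frac12\|s\|^2=g(\Pi Y_m)-G(\Pi Y_m)$. Conditionally on the past,

$$\begin{aligned}\Phi_{t-1}-\mathbb E\Phi_t\ge{}&\frac{H+k\nu}k-\alpha U_m^2+\nu+\Big(\frac1{160}-3r\Big)e_0\\&+\mathbb EG(\Pi Y_m)+\frac1m\sum_{j<m}\mathbb EG(\Pi Y_j).\end{aligned}$$

Here $\frac1{160}-3r\ge\frac1{320}$. So Lemma 2.3 holds with

$$\Delta_t=\nu_t+\gamma_t+\|u_t\|^2+\|\bar u_t\|^2+G(\Pi y_t)+G(\Pi\bar y_t),$$

where $\nu_t$ is the value of $\nu$ for stage $t$ and $\bar y_t=\frac1m\sum_{j<m}Y_j$. The last bound in (14) gives $\mathbb EB(y_t)\le(1+L/k)\mathbb E\Delta_t$, so (10) holds as well.

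**Conclusion.** Averaging (12) over a stage and projecting gives

$$A(s_{t-1}-\bar u_t)=\Pi\bar y_t/L+\omega\Pi\bar\delta_t.$$

Since $\langle\Pi\bar y_t/L,z\rangle\le G(\Pi\bar y_t)+G(z)$, inequality (8) holds with $\omega\Pi\bar\delta_t$ in place of $\bar\delta_t$.

Each increment of $y$ has a single nonzero entry, so $\mathbb E\|\Pi N_t\|^2\le2\ell\,\mathbb E\gamma_t$. As in Lemma 2.4,

$$\mathbb E\|\omega\Pi S_t\|^2\le C(k+\ell)\Phi_0/k^2\le C\Phi_0/k,$$

which is the corresponding form of (9).

We have $u(\Pi y_t)=u_t$ and $G(\Pi y_t)\le\Delta_t$. So the proof of Lemma 2.5 applies with $\Pi y_t$ in place of $y_t$. The proof of Theorem 1.1 then applies unchanged, with $k\ge10/n$ used in the bound on $\Phi_0$. This proves Theorem 4.1. ∎

## 5 Without strong convexity

### 5.1 Results

**Theorem 5.1 (Convergence for every $\lambda$).** *Assume only that an optimal pair exists. For every $k\ge10$ and $\lambda>0$, the sequence $(s_t,y_t)$ converges almost surely to an optimal pair.*

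This is also a statement about ADMM. The function $g_s$ is the augmented Lagrangian of $\min\{G(y):u(y)=0\}$, and re-centering is the multiplier update. Consider any closed convex problem $\min\{\sum_if_i(v_i):\sum_iA_iv_i=b\}$ that has a KKT point and injective $A_i$. It takes this form under $y^i=A_iv_i-b/n$. Thus $n$-block ADMM converges, for every penalty and with full multiplier steps, if $10n$ independently drawn block updates precede each multiplier update.

Frostig et al. also suggest, as a heuristic, lowering $\lambda$ during the run. A schedule modeled on the step sizes of Chambolle and Pock (2011) turns this into an accelerated method that needs no $\mu$.

**Theorem 5.2 (Decreasing $\lambda$).** *Let the losses be $L$-smooth, let $k=10$, and let $R=\|s_0-x_*\|$. In stage $t$ use $\lambda=1/\eta_t$, where*

$$\eta_1=\frac1{nL},\qquad\eta_{t+1}=\eta_t+\frac1{320}\min\Big\{\eta_t,\frac1L\Big\}.$$

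*Let $\hat x$ be the average of the primal points held before the steps of the first $T$ stages, with those of stage $t$ weighted by $\eta_t$. If $T\ge C\log2n$, then*

$$\mathbb EF(\hat x)-F^{\rm opt}\le CLR^2/T^2.$$

### 5.2 Analysis

*Proof of Theorem 5.1.* We use the stochastic Fejér argument of Combettes and Pesquet (2015). Scale to $\lambda=1$.

For each optimal pair, Lemma 2.3 shows that the corresponding $\Phi_t$ is a nonnegative supermartingale and that $\sum_t\Delta_t<\infty$ almost surely. So the iterates are bounded, $u_t\to0$, and the normalized values $G(y_t)$ and $g_{s_t}(y_t)$ tend to zero. It follows that

$$\tfrac1k\|y_t-y_*\|^2+\|s_t-x_*\|^2$$

converges almost surely. By passing through a countable dense set of optimal pairs, it does so for all of them simultaneously.

Applying (4) to the first step of each stage shows that $\sum_t\mathbb E\|\delta(y_t)\|^2<\infty$, where $\delta$ is computed at the center $s_t$. The vector $\delta$ is continuous in $(s,y)$. So, almost surely, every cluster point $(s,y)$ has $u(y)=0$ and $\delta=0$. This means $y^i\in\partial\psi_i(s)$ for all $i$, so the cluster point is an optimal pair. The weighted distance to this pair converges, and its limit must be zero. ∎

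*Proof of Theorem 5.2.* Shift the problem as in Section 2.2, but do not rescale it. The potential for $\lambda=1/\eta$ is

$$\Phi^\eta(s,y)=\frac{\eta^2}{20}\|y\|^2+\alpha\Big(\eta G(y)+\frac{\eta^2}2\|u(y)\|^2-\eta\langle s,u(y)\rangle\Big)+\frac12\|s\|^2.$$

Lemma 2.3 applies to stage $t$ with $\eta=\eta_t$, and

$$\Delta_t\ge\eta_t\big(G(y_t)+\Psi(\bar p_t)\big)+\eta_t^2\|u_t\|^2.$$

Let $\varepsilon_t=\eta_{t+1}/\eta_t-1$. This sequence is nonincreasing, and both $\varepsilon_t$ and $\varepsilon_t\eta_tL$ are at most $1/320$. Since $s_{t-1}=s_t+\eta_tu_t$,

$$-2\eta_t\langle s_t,u_t\rangle=\|s_t\|^2-\|s_{t-1}\|^2+\eta_t^2\|u_t\|^2.$$

Using this identity, $\eta_{t+1}^2-\eta_t^2\le3\varepsilon_t\eta_t^2$, $\alpha\le\frac18$ and (2), we obtain

$$\Phi^{\eta_{t+1}}(s_t,y_t)-\Phi^{\eta_t}(s_t,y_t)\le\frac{\Delta_t}{640}+\frac{\alpha\varepsilon_t}2\big(\|s_t\|^2-\|s_{t-1}\|^2\big).$$

Let $W_t=\mathbb E\Phi^{\eta_{t+1}}(s_t,y_t)$. Combine this inequality with Lemma 2.3, and sum the last term by parts. For every $T$,

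$$W_T+\frac1{640}\sum_{t\le T}\mathbb E\Delta_t\le W_0+\frac{\alpha\varepsilon_1}2\max_{t\le T}\mathbb E\|s_t\|^2\le W_0+\frac12\max_{t\le T}W_t.$$

By (6) and the choice of $\eta_1$, we have $W_0\le4R^2$. Hence $\sup_tW_t\le8R^2$ and $\sum_t\mathbb E\Delta_t\le CR^2$.

Let $\Lambda=\sum_{t\le T}\eta_t$ and $\hat p=\Lambda^{-1}\sum_{t\le T}\eta_t\bar p_t$, and set $\hat\delta^i=\hat x-\hat p^i$. Convexity gives $\mathbb E\Psi(\hat p)\le CR^2/\Lambda$. As in Lemma 2.4, there are martingale differences $N_t$ with $\mathbb E\|N_t\|^2\le2\mathbb E\Delta_t$ such that

$$\begin{aligned}10\Lambda\hat\delta&=\sum_{t\le T}\big[\eta_t^2(y_t-y_{t-1})-\eta_tN_t\big]\\&=\eta_T^2y_T-\eta_1^2y_0-\sum_{t=1}^{T-1}(\eta_{t+1}^2-\eta_t^2)y_t-\sum_{t\le T}\eta_tN_t.\end{aligned}$$

We have $\mathbb E\|\eta_{t+1}y_t\|^2\le20W_t$ and $\eta_{t+1}^2-\eta_t^2\le2\eta_{t+1}(\eta_{t+1}-\eta_t)$. So the right side has $L^2$ norm at most $C\eta_TR$.

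Smoothness and (2) give $\psi_i(\hat x)\le2\psi_i(\hat p^i)+L\|\hat\delta^i\|^2$. Therefore

$$\mathbb EF(\hat x)\le CR^2\big(1/\Lambda+L\eta_T^2/\Lambda^2\big).$$

The sequence $\eta_t$ reaches $1/L$ within $O(\log2n)$ stages, and then grows by $1/(320L)$ per stage. For $T\ge C\log2n$ it follows that $\eta_T\le CT/L$ and $\Lambda\ge cT^2/L$, which proves the theorem. ∎

## References

- N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020.
- Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. *ICML*, 2022.
- A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.
- C. Chen, B. He, Y. Ye, X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.*, 2016.
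- P. L. Combettes, J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.*, 2015.
- L. Condat, P. Richtárik. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951, 2024.
- A. Defazio. A simple practical accelerated method for finite sums. *NIPS*, 2016.
- R. Frostig, R. Ge, S. M. Kakade, A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015. arXiv:1506.07512.
- X. Gao, Y. Xu, S. Zhang. Randomized primal-dual proximal block coordinate updates. arXiv:1605.05969, 2016.
- P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 2017.
- G. Lan, Z. Li, Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. *NeurIPS*, 2019.
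- H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015.
- Z. Lu, L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. *Math. Program.*, 2015.
- S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
- R. Sun, Z.-Q. Luo, Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. *Math. Oper. Res.*, 2020. arXiv:1503.06387.
- J. Wang, L. Xiao. Exploiting strong convexity from data with primal-dual first-order algorithms. *ICML*, 2017.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
- Y. Zhang, L. Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. *ICML*, 2015.
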